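\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathsf T}

\title[QND: a short proof of mixed normality]{Quantum Non Demolition Measurements:\\ a short proof of local asymptotic mixed normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The record of a repeated Quantum Non Demolition measurement follows a finite mixture of multinomial laws. Benoist, Gamboa and Pellegrini proved that this statistical model is locally asymptotically mixed normal. We derive their theorem by computing the limit of the moment generating function of the log likelihood ratio. This takes one two-sided inequality between finite sums and the second order expansion of $(1+u)^s$. It requires no tail events, no law of large numbers, no central limit theorem and no result on local asymptotic normality.
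\end{abstract}

\maketitle

\section{Introduction}
A quantum system can be monitored by coupling it to a succession of probes and reading each probe afterwards. The scheme is a Quantum Non Demolition (QND) measurement when the eigenstates of the monitored quantity are left unchanged. The photon counting experiment \cite{guerlin} is the standard example. If the system starts in one of these eigenstates, the readings are i.i.d. If it starts in a superposition, their law is a mixture of i.i.d.\ laws \cite{bbb}. The readings are then dependent, and this has to be taken into account when a parameter of the coupling is estimated from a single record.

The main theorem of Benoist, Gamboa and Pellegrini \cite[Theorem 1]{bgp} states that such a mixture is locally asymptotically mixed normal (LAMN). Their proof, the only earlier one we know, has three parts. The strong law of large numbers and the positivity of relative entropy show that, under each component of the mixture, the other components are almost surely negligible in the likelihood. Local asymptotic normality of i.i.d.\ models, which rests on the central limit theorem, is then quoted from \cite{van}. Finally, a lemma on conditioning by tail events puts the components back together. Component by component reasoning is also used in \cite{bcffs} to estimate the monitored quantity itself. For likelihood theory in non ergodic models see \cite{basawa}, and for quantum limit models in the different setting of irreducible dynamics see \cite{gkg}.

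Here we replace the three parts by one computation on the mixture itself. For $0<s<1$, the $s$-th moment of the likelihood ratio of $n$ readings is a sum of terms $(\sum_\alpha a_\alpha)^s(\sum_\alpha b_\alpha)^{1-s}$. Each term lies between the trace of the matrix $(a_\alpha^sb_\beta^{1-s})$ and the sum of all its entries. After summation over the readings, every entry becomes a constant times an $n$-th power. The off-diagonal entries tend to zero, and the trace tends to the moment generating function of a Gaussian mixture. The only probabilistic theorem needed to conclude is the continuity theorem for moment generating functions.

The tools are classical. Fractional moments of likelihood ratios are Hellinger transforms, and their use to identify limit experiments belongs to Le Cam's theory \cite{lecam}. Our lower bound is the concavity of these transforms. Our upper bound is the subadditivity of $t\mapsto t^s$, a familiar device for mixtures in Bayesian consistency \cite{walker}; pairwise bounds of a similar kind for the entropy of a mixture appear in \cite{kolchinsky}. Our contribution is to observe that the two bounds have the same limit along local alternatives, and that this proves the whole theorem. The separate propositions of \cite{bgp} on the maximum likelihood estimator are not revisited.

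Section \ref{sec:multi} sets up the model and proves the inequality. Section \ref{sec:LAMN} deduces the theorem, using a form of the continuity theorem recalled in the Appendix. The other two sections are complements. Section \ref{sec:quad} shows that the same computation gives LAMN in the stronger sense of a stochastic expansion, and Section \ref{sec:QND} returns to QND measurements.

\section{Mixture of multinomials}\label{sec:multi}
We keep the notation of \cite{bgp}. The outcomes form a finite set $\mathcal A$ and the components are labelled by a finite set $\mathcal P$. The true parameter $\theta^*$ is an interior point of $\Theta\subset\mathbb R^D$. We are given a probability vector $q$ on $\mathcal P$ and, for each $(\alpha,\theta)\in\mathcal P\times\Theta$, a probability vector $p_\theta(\cdot|\alpha)$ on $\mathcal A$. All these vectors have positive entries. The first $n$ observations take the value $x=(j_1,\ldots,j_n)\in\mathcal A^n$ with probability
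\begin{equation}\label{eq:model}
\mathbb P_\theta(x)=\sum_{\alpha\in\mathcal P}q(\alpha)\,\mathbb P_{\theta|\alpha}(x),
\qquad\text{where}\quad
\mathbb P_{\theta|\alpha}(x)=\prod_{k=1}^np_\theta(j_k|\alpha).
\end{equation}
The likelihood ratio $L_n(\theta)$ is the random variable $x\mapsto\mathbb P_\theta(x)/\mathbb P_{\theta^*}(x)$ on the finite probability space $(\mathcal A^n,\mathbb P_{\theta^*})$. Expectation on this space is written $\mathbb E_{\theta^*}$.

\medskip
\noindent\textbf{Assumption ID$^*$:} The vectors $p_{\theta^*}(\cdot|\alpha)$, $\alpha\in\mathcal P$, are pairwise distinct.

\medskip
\noindent\textbf{Remark:} Assumption \textbf{ID} of \cite{bgp} asks that $(\alpha,\theta)\mapsto p_\theta(\cdot|\alpha)$ be injective on all of $\mathcal P\times\Theta$, so it implies \textbf{ID}$^*$.

\medskip
Given $s\in(0,1)$, we compare two components through their Hellinger integral
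$$\rho_\theta(\alpha|\beta):=\sum_{j\in\mathcal A}p_\theta(j|\alpha)^s\,p_{\theta^*}(j|\beta)^{1-s}.$$
The following lemma is the only step where the mixture has to be dealt with.

\begin{lemma}\label{lem:sandwich}
For all $s\in(0,1)$, $\theta\in\Theta$ and $n\geq1$,
$$0\ \leq\ \mathbb E_{\theta^*}\big(L_n(\theta)^s\big)-\sum_{\alpha}q(\alpha)\rho_\theta(\alpha|\alpha)^n\ \leq\ \sum_{\alpha\neq\beta}\rho_\theta(\alpha|\beta)^n.$$
\end{lemma}
\begin{proof}
For positive numbers $a_\alpha$ and $b_\alpha$,
\begin{equation}\label{eq:sandwich}
\sum_\alpha a_\alpha^sb_\alpha^{1-s}\ \leq\ \Big(\sum_\alpha a_\alpha\Big)^s\Big(\sum_\beta b_\beta\Big)^{1-s}\ \leq\ \sum_{\alpha,\beta}a_\alpha^sb_\beta^{1-s},
\end{equation}
by H\"older's inequality on the left and subadditivity of $t^s$ and $t^{1-s}$ on the right. Take $a_\alpha=q(\alpha)\mathbb P_{\theta|\alpha}(x)$ and $b_\beta=q(\beta)\mathbb P_{\theta^*|\beta}(x)$, and sum over $x\in\mathcal A^n$. The middle term sums to $\mathbb E_{\theta^*}(L_n(\theta)^s)$. Since the components are product measures, $a_\alpha^sb_\beta^{1-s}$ sums to $q(\alpha)^sq(\beta)^{1-s}\rho_\theta(\alpha|\beta)^n$. The prefactor equals $q(\alpha)$ when $\alpha=\beta$ and is always at most $1$.
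\end{proof}

\section{Local Asymptotic Mixed Normality}\label{sec:LAMN}
For $h\in\mathbb R^D$, the point $\theta^*+h/\sqrt n$ lies in $\Theta$ once $n$ is large, and we set
$$\Lambda_n(h):=\ln L_n(\theta^*+h/\sqrt n).$$
The definition below is \cite[Definition 2]{bgp}, with $h$ allowed to range over all of $\mathbb R^D$.

\begin{definition}\label{def:LAMN}
The model is LAMN at $\theta^*$ if there are a random vector $\Delta$ and a random matrix $J$ such that $\Delta$ has conditional law $\mathcal N(0,J)$ given $J$ and, for every $h\in\mathbb R^D$, $\Lambda_n(h)$ converges in distribution under $\mathbb P_{\theta^*}$ to
$$\Lambda(h):=h^\T\Delta-\tfrac12h^\T Jh.$$
\end{definition}

When the functions $\theta\mapsto p_\theta(j|\alpha)$ are differentiable at $\theta^*$, the score and the Fisher information of the component $\alpha$ are
$$g(j|\alpha):=\frac{\nabla_\theta p_\theta(j|\alpha)|_{\theta=\theta^*}}{p_{\theta^*}(j|\alpha)},
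\qquad
I_{\theta^*}(\alpha):=\sum_{j\in\mathcal A}p_{\theta^*}(j|\alpha)\,g(j|\alpha)g(j|\alpha)^\T.$$
It remains to find the limits of the $n$-th powers in Lemma \ref{lem:sandwich}.

\begin{lemma}\label{lem:powers}
Suppose that {\bf ID}$^*$ holds and that every $\theta\mapsto p_\theta(j|\alpha)$ is differentiable at $\theta^*$. Let $s\in(0,1)$, $h\in\mathbb R^D$ and $\theta_n=\theta^*+h/\sqrt n$. Then
$$\lim_{n\to\infty}\rho_{\theta_n}(\alpha|\beta)^n=
\begin{cases}
0&\text{if }\alpha\neq\beta,\\[2pt]
\exp\big(\frac{s^2-s}2\,h^\T I_{\theta^*}(\alpha)h\big)&\text{if }\alpha=\beta.
\end{cases}$$
\end{lemma}
\begin{proof}
Let $\alpha\neq\beta$. For $a,b>0$ we have $a^sb^{1-s}\leq sa+(1-s)b$, with equality only if $a=b$. So \textbf{ID}$^*$ gives $\rho_{\theta^*}(\alpha|\beta)<1$. By continuity $\rho_{\theta_n}(\alpha|\beta)$ tends to this number, and its $n$-th power tends to $0$.

Let $\alpha=\beta$ and write $p_{\theta_n}(j|\alpha)=p_{\theta^*}(j|\alpha)(1+u_n(j))$. Differentiability gives $\sqrt n\,u_n(j)\to h^\T g(j|\alpha)$. Both vectors have total mass one, so $\sum_jp_{\theta^*}(j|\alpha)u_n(j)=0$ exactly. Hence the expansion $(1+u)^s=1+su+\frac{s^2-s}2u^2+O(|u|^3)$ yields
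$$\rho_{\theta_n}(\alpha|\alpha)=\sum_jp_{\theta^*}(j|\alpha)(1+u_n(j))^s=1+\frac{s^2-s}{2n}\,h^\T I_{\theta^*}(\alpha)h+o(1/n).$$
Raising this to the power $n$ gives the stated limit.
\end{proof}

\begin{thm}[LAMN, {\cite[Theorem 1]{bgp}}]\label{thm:LAMN}
Suppose that {\bf ID}$^*$ holds and that every $\theta\mapsto p_\theta(j|\alpha)$ is differentiable at $\theta^*$. Then the model \eqref{eq:model} is LAMN at $\theta^*$ with $J=I_{\theta^*}(\Gamma)$, where $\Gamma$ has law $q$.
\end{thm}
\begin{proof}
Let $\Delta=J^{1/2}Z$, where $Z$ is a standard Gaussian vector independent of $\Gamma$. By Lemmas \ref{lem:sandwich} and \ref{lem:powers}, for every $s\in(0,1)$,
$$\lim_{n\to\infty}\mathbb E_{\theta^*}\big(e^{s\Lambda_n(h)}\big)=\sum_\alpha q(\alpha)\exp\Big(\frac{s^2-s}2\,h^\T I_{\theta^*}(\alpha)h\Big)=\mathbb E\big(e^{s\Lambda(h)}\big).$$
The last equality holds because, given $\Gamma=\alpha$, the variable $\Lambda(h)$ has law $\mathcal N(-v/2,v)$ with $v=h^\T I_{\theta^*}(\alpha)h$. Convergence of moment generating functions on an open interval implies convergence in distribution (Lemma \ref{lem:mgf}).
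\end{proof}

\noindent\textbf{Remark:} In \cite{bgp}, $\Gamma$ is realised as a tail measurable function of the infinite record. That variable has law $q$, and Definition \ref{def:LAMN} involves only the law of $(\Delta,J)$, so the conclusion above is exactly theirs. As in \cite{bgp}, differentiability is needed at the single point $\theta^*$, and the matrices $I_{\theta^*}(\alpha)$ may be singular.

\section{Quadratic expansion of the log likelihood}\label{sec:quad}
The definition of LAMN in \cite[Chapter 9]{van} asks for more than Definition \ref{def:LAMN}, namely an expansion of $\Lambda_n$ up to a term that vanishes in probability. We obtain it by repeating the computation with several exponents, and then reading off the coefficients from finite differences of $\Lambda_n$. The latter idea is Le Cam's \cite[Chapter 6]{lecam}.

\begin{proposition}\label{prop:quad}
Under the hypotheses of Theorem \ref{thm:LAMN}, there are vectors $\Delta_n$ and symmetric matrices $J_n$, functions of the first $n$ observations, such that $(\Delta_n,J_n)\to(\Delta,J)$ in distribution under $\mathbb P_{\theta^*}$ and, whenever $h_n\to h$ in $\mathbb R^D$,
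$$\Lambda_n(h_n)=h^\T\Delta_n-\tfrac12h^\T J_nh+o_{\mathbb P_{\theta^*}}(1).$$
\end{proposition}
\begin{proof}
We first show that if $h_{i,n}\to h_i$ for $i=1,\ldots,m$, then
\begin{equation}\label{eq:joint}
\big(\Lambda_n(h_{i,n})\big)_{1\leq i\leq m}\longrightarrow\big(\Lambda(h_i)\big)_{1\leq i\leq m}\quad\text{in distribution.}
\end{equation}
Put $\theta_{0,n}=\theta^*$ and $\theta_{i,n}=\theta^*+h_{i,n}/\sqrt n$ for $i\geq1$. Let $s_0,\ldots,s_m>0$ have sum one. As in \eqref{eq:sandwich}, H\"older's inequality and subadditivity give
$$\sum_\alpha\prod_{i=0}^ma_{i,\alpha}^{s_i}\ \leq\ \prod_{i=0}^m\Big(\sum_\alpha a_{i,\alpha}\Big)^{s_i}\ \leq\ \sum_{\alpha_0,\ldots,\alpha_m}\prod_{i=0}^ma_{i,\alpha_i}^{s_i}.$$
Take $a_{i,\alpha}=q(\alpha)\mathbb P_{\theta_{i,n}|\alpha}(x)$ and sum over $x$. With $r_n(\alpha_0,\ldots,\alpha_m)=\sum_j\prod_{i=0}^mp_{\theta_{i,n}}(j|\alpha_i)^{s_i}$, this gives
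$$0\leq\mathbb E_{\theta^*}\Big(e^{\sum_{i\geq1}s_i\Lambda_n(h_{i,n})}\Big)-\sum_\alpha q(\alpha)r_n(\alpha,\ldots,\alpha)^n\leq\sum_{\substack{\alpha_0,\ldots,\alpha_m\\ \text{not all equal}}}r_n(\alpha_0,\ldots,\alpha_m)^n.$$
Each $r_n$ on the right has a limit smaller than $1$, by \textbf{ID}$^*$ and the strict inequality between weighted geometric and arithmetic means. So the right side tends to $0$. For the diagonal terms, write $p_{\theta_{i,n}}(j|\alpha)=p_{\theta^*}(j|\alpha)(1+u_{i,n}(j))$ and use
$$\prod_{i\geq1}(1+u_i)^{s_i}=1+\sum_{i\geq1}s_iu_i+\frac12\Big(\sum_{i\geq1}s_iu_i\Big)^2-\frac12\sum_{i\geq1}s_iu_i^2+O(|u|^3).$$
The linear term has mean zero under $p_{\theta^*}(\cdot|\alpha)$, and $\sqrt n\,u_{i,n}(j)\to h_i^\T g(j|\alpha)$. Hence, with $\bar h=\sum_{i\geq1}s_ih_i$,
$$r_n(\alpha,\ldots,\alpha)^n\to\exp\Big(\frac12\bar h^\T I_{\theta^*}(\alpha)\bar h-\frac12\sum_{i\geq1}s_ih_i^\T I_{\theta^*}(\alpha)h_i\Big)=\mathbb E\Big(e^{\sum_{i\geq1}s_i\Lambda(h_i)}\,\Big|\,\Gamma=\alpha\Big).$$
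The admissible $(s_1,\ldots,s_m)$ form an open set, so Lemma \ref{lem:mgf} proves \eqref{eq:joint}.

Let $v_1,\ldots,v_D$ be the canonical basis of $\mathbb R^D$ and define
$$(\Delta_n)_a=\tfrac12\big(\Lambda_n(v_a)-\Lambda_n(-v_a)\big),\qquad (J_n)_{ab}=\Lambda_n(v_a)+\Lambda_n(v_b)-\Lambda_n(v_a+v_b).$$
The same linear combinations of values of $\Lambda$ equal $\Delta_a$ and $J_{ab}$. By \eqref{eq:joint}, the triple $(\Delta_n,J_n,\Lambda_n(h_n))$ converges in distribution to $(\Delta,J,\Lambda(h))$. Therefore $\Lambda_n(h_n)-h^\T\Delta_n+\frac12h^\T J_nh$ tends to $0$ in distribution, hence in probability.
\end{proof}

\section{Application to Quantum Non Demolition measurements}\label{sec:QND}
In the setting of \cite[Section 5]{bgp}, the system has an orthonormal basis $(e_\alpha)_{\alpha\in\mathcal P}$, with rank one projectors $\pi_\alpha$, and starts in the state $\phi_0$. Each probe starts in the state $\psi$, is coupled to the system by the unitary $\sum_\alpha\pi_\alpha\otimes U_\alpha(\theta)$, and is read in an orthonormal basis $(\psi_j)_{j\in\mathcal A}$. The reading $j$ acts on the system by the diagonal operator $K_j=\sum_\alpha\langle\psi_j,U_\alpha(\theta)\psi\rangle\pi_\alpha$. A record $(j_1,\ldots,j_n)$ has probability $\|K_{j_n}\cdots K_{j_1}\phi_0\|^2$, which is \eqref{eq:model} with
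$$q(\alpha)=|\langle e_\alpha,\phi_0\rangle|^2,\qquad p_\theta(j|\alpha)=|\langle\psi_j,U_\alpha(\theta)\psi\rangle|^2,$$
once the labels with $q(\alpha)=0$ are discarded. Theorem \ref{thm:LAMN} and Proposition \ref{prop:quad} thus apply when the $p_\theta(j|\alpha)$ are positive, the $U_\alpha$ are differentiable at $\theta^*$, and \textbf{ID}$^*$ holds.

\medskip
\noindent\textbf{Toy QND example:} The model used in \cite{bgp} for the experiment \cite{guerlin} has $\mathcal P=\{1,\ldots,8\}$, $\theta^*=\pi/4$ and
$$p_\theta(y,a|\alpha)=\tfrac18\big(1+0.674\cos(\alpha\theta+(2-a)\pi/4+y\pi)\big),\qquad(y,a)\in\{0,1\}\times\{0,1,2,3\}.$$
These functions are positive and smooth. The entries with $a=2$ and $a=0$ determine $\cos(\alpha\theta)$ and $\sin(\alpha\theta)$. The eight angles $\alpha\pi/4$ are distinct modulo $2\pi$, so \textbf{ID}$^*$ holds and the model is LAMN at $\pi/4$.

\appendix
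\section{Convergence of moment generating functions on an open set}
The textbook continuity theorem, due to Curtiss \cite{curtiss}, is the following. If the moment generating functions of real random variables $W_n$ and $W$ are finite on a common neighbourhood of $0$, and those of $W_n$ converge there pointwise to that of $W$, then $W_n\to W$ in distribution. By the Cram\'er--Wold device the same holds for random vectors. It is known that the neighbourhood may be moved away from the origin (see \cite{mrs} for the real case). We include the short reduction. Theorem \ref{thm:LAMN} uses only the case $m=1$.

\begin{lemma}\label{lem:mgf}
Let $\mu_n$ and $\mu$ be probability measures on $\mathbb R^m$ whose moment generating functions $M_n$ and $M$ are finite on a non empty open set $S$. If $M_n\to M$ pointwise on $S$, then $\mu_n\to\mu$ weakly.
\end{lemma}
\begin{proof}
Fix $s\in S$ and consider the probability measures $\nu_n(dy)=e^{s^\T y}\mu_n(dy)/M_n(s)$ and $\nu(dy)=e^{s^\T y}\mu(dy)/M(s)$. Their moment generating functions satisfy $M_n(s+t)/M_n(s)\to M(s+t)/M(s)$ for $t$ near $0$, so $\nu_n\to\nu$ weakly. For continuous $f$ with compact support it follows that
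$$\int f\,d\mu_n=M_n(s)\int f(y)e^{-s^\T y}\,\nu_n(dy)\longrightarrow M(s)\int f(y)e^{-s^\T y}\,\nu(dy)=\int f\,d\mu.$$
As $\mu_n$ and $\mu$ are probability measures, this is weak convergence.
\end{proof}

\end{document}
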